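# Ant Colonies, Fitness Comparisons and the Minimum Cut Problem: A Near-Linear Bound for Polynomial Integer Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many search heuristics learn about an instance only by comparing the fitness of solutions. We determine, up to polylogarithmic factors, how many comparisons are needed to find a minimum cut in a graph with polynomially bounded integer weights. For $n$ vertices and unknown weights in $\{0,\dots,B\}$, a randomized algorithm finds an exact minimum cut with high probability after $n\log^{O(1)}(nB)$ comparisons of cuts, and $\Omega(n)$ comparisons are necessary. Up to these factors, comparisons are therefore as useful as exact cut values.

As a consequence, ants that use random contraction need only near-linearly many iterations on such graphs, without heuristic information, if their pheromones are set suitably. Without pheromones they need $\Omega(n^2)$ iterations in the worst case, even with heuristic information. Our pheromone rule is problem-specific, and we bound its computation time only by a quasi-polynomial.

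**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory, Algorithms

**Keywords:** Min-cut, Black-Box Complexity, Comparison Oracles, Ant Colony Optimization

## 1. INTRODUCTION

The minimum cut problem is a test case for the theory of randomized search heuristics. It is solvable in polynomial time, yet simple evolutionary algorithms fail on its $s$-$t$ version [18]. Kötzing, Lehre, Neumann and Oliveto [16] asked whether ant colony optimization (ACO) does better.

Their ants contract random edges. If the edge weights are supplied as heuristic information and pheromones are ignored, the ants imitate the algorithm of Karger and Stein [15] and need $O(n^2)$ iterations. If the weights are withheld, the colony learns only by comparing fitness values, and it needs exponential time in the settings analyzed in [16]. This leaves open how much a colony can learn from comparisons, and whether learning can ever beat $n^2$ independent trials.

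Such questions belong to ranking-based black-box complexity [8], which counts fitness evaluations and reveals only their order. It has been studied for minimum spanning trees and shortest paths [7]. For minimum cuts, near-linearly many evaluations are known to suffice when the *exact values* are revealed. This was shown for simple graphs in [19] and for weighted graphs by Mukhopadhyay and Nanongkai [17].

Comparisons are harder to use, since they do not determine a weighted graph even up to scaling. Cohen-Addad et al. [6] obtained a near-linear number of comparisons for simple unweighted graphs and pointed out that their techniques do not extend to weights. Fox and Woodruff [9] recently gave polynomial-time comparison algorithms for weighted graphs and for symmetric submodular functions; see also the orderings of Iwata and Konno [11]. To our knowledge, no subquadratic number of comparisons was known for general graphs with polynomially bounded integer weights.

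In this paper we prove a near-linear bound for these graphs. The main idea is to compute with the weights symbolically. Comparisons reveal the product of the graph Laplacian with a chosen $\{0,\pm1\}$-vector as a known linear function of only $O(\log^2(nB))$ unknown numbers. The same unknowns serve for all products. We never determine them, but they are few enough to allow graph sketching and linear inference.

Section 2 describes the algorithm. Section 3 proves the upper bound and transfers it to ACO. Section 4 gives lower bounds for comparison algorithms and for ants with heuristic information.

## 2. THE ALGORITHM

Let $V$ be a set of $n\ge2$ vertices. Each pair of vertices has an unknown weight $w(u,v)\in\{0,\dots,B\}$. Only $V$ and $B\ge1$ are given. For disjoint sets $X,Y$, let $w(X,Y)$ be the total weight between them. A *cut* is a set $\emptyset\ne S\subsetneq V$, its fitness is $f(S)=w(S,V\setminus S)$, and $\lambda$ is the minimum fitness. A *comparison* of two cuts returns the sign of $f(S)-f(S')$, which may be zero. For disjoint sets we have

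$$f(X\cup Y)=f(X)+f(Y)-2w(X,Y).\tag{1}$$

Put $b=\lceil\log_2(nB)\rceil$, so that every fitness value is less than $2^{2b}$. By increasing $B$ we may assume that $b$ exceeds a large constant. The notation $\tilde O$ hides factors $b^{O(1)}$.

Let $L$ be the Laplacian of the graph and $\mathbf 1_S$ the indicator vector of $S$. The vector $x=L\mathbf 1_S$ satisfies

$$x_v=\begin{cases}w(v,V\setminus S),& v\in S,\\ -w(v,S),& v\notin S,\end{cases}\qquad \sum_{v\in S}x_v=f(S),\qquad \|x\|_1=2f(S).\tag{2}$$

We write $x_A$ for $x$ with its entries outside $A$ set to zero, and $\|\cdot\|$ for the Euclidean norm. A tree on $V$, not necessarily a subgraph of the input, *respects* a cut if at most two of its edges cross the cut.

The algorithm uses four procedures, which are given in Section 3.

- **Setup** computes a vector space $\Theta$ of dimension at most $D=O(b^2)$. An unknown point $\theta^*\in\Theta$ represents the input.
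- **Candidates** computes a family $\mathcal F$ of $2^{O(b^5)}$ cuts that is likely to contain a minimum cut.
- **Estimate** computes, for all cuts $S$ at once, linear functions $\varphi_S:\Theta\to\mathbb R$. Each value $\varphi_S(\theta^*)$ is likely to be close to $f(S)$.
- **TreeSearch** finds a best cut among those respected by a given tree.

The estimates are used to discard candidates. Among the functions $\varphi_S$ with $S\in\mathcal F$, choose a basis of their span whose determinant has maximum absolute value (a barycentric spanner [4]). Let $a_S$ be the coordinate vector of $\varphi_S$ in this basis. It has at most $D$ entries, and by Cramer's rule they lie in $[-1,1]$.

**DEFINITION 1.** *Let $S_1,\dots,S_m\in\mathcal F$ be sorted by nondecreasing fitness, with ties broken by a fixed order. Put*

$$\tau=2^{-7b},\qquad \Delta_j=a_{S_{j+1}}-a_{S_j},\qquad M_i=\tau^2I+\sum_{j<i}\Delta_j\Delta_j^{\mathsf T}.$$

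*A cut $S\in\mathcal F$ is* dominated *by this list if, for some $i\le m$,*

$$(a_S-a_{S_i})^{\mathsf T}M_i^{-1}(a_S-a_{S_i})\le1/4 .$$

The complete method is Algorithm 1.

```
Algorithm 1: Minimum cut from comparisons
 1  Setup;  F ← Candidates;  best ← any cut
 2  Λ ← ⌈log₂|F|⌉ + 10;  m ← b⁴;  δ ← 1/(1000mΛ)
 3  while F ≠ ∅ and fewer than Λ sampling steps were made do
 4      if some tree T respects at least δ|F| cuts of F then   (tree step)
 5          S ← TreeSearch(T)
 6          remove from F all cuts respected by T
 7      else                                               (sampling step)
 8          φ ← Estimate(δ)
 9          draw m cuts from F, independently and uniformly
10          sort them into S₁,…,Sₘ;  S ← S₁
11          remove from F all cuts dominated by this list
12      if f(S) < f(best) then best ← S
13  return best
```

Lines 4, 6 and 11 require no comparisons.

## 3. UPPER BOUNDS

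Our main result is the following.

**THEOREM 1.** *There is a randomized algorithm that, for every graph with $n$ vertices and weights in $\{0,\dots,B\}$, makes $n\log^{O(1)}(nB)$ comparisons and returns a minimum cut with probability at least $1-1/n$.*

The proof distinguishes two situations. If many candidates are nearly minimal, then one tree respects many of them, and a tree step handles them exactly. Otherwise a random sample contains no nearly minimal cut. Such a sample dominates half of the candidates on average, but it does not dominate a minimum cut. We first develop the four procedures.

### 3.1 Symbolic Products with the Laplacian

We use the following consequence of the bounds of Kane, Lovett and Moran.

**THEOREM 2 ([13]).** *For every $H\subseteq\{-1,0,1\}^d$ there is a decision tree of depth $d^{O(1)}$ that, for an unknown $x\in\mathbb R^d$, determines the sign of $\langle g,x\rangle$ for all $g\in H$. Its queries ask for the sign of $\langle g,x\rangle$ or of $\langle g-g',x\rangle$, with $g,g'\in H$.*

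Fix a partition of $V$ into $c$ parts. If a cut $S$ is a union of parts, then $f(S)=\langle\chi_S,x\rangle$, where $x$ lists the weights between parts and $\chi_S$ is a known 0/1-vector. Fix one such cut $S_0$ and apply Theorem 2 to the vectors $\chi_S-\chi_{S_0}$. Both kinds of queries are comparisons of cuts. Hence $c^{O(1)}$ comparisons identify all unions of parts that tie with $S_0$.

Ties give linear equations for the weights, as in the subspace learning of [6]. Two simultaneous ties cancel all the weights that we do not want in the equation.

**LEMMA 1.** *Let $k=4b+2$. For any $A\subseteq V$, an expected number of $\tilde O(n)$ comparisons yields a subspace $U_A\subseteq\mathbb R^V$ of dimension at most $2k$ that contains $L\mathbf 1_A$.*

PROOF. We may assume that $A$ is a cut, since otherwise $L\mathbf 1_A=0$. Let $Z\subseteq V\setminus A$ have $k$ elements. To each nonempty proper subset $R$ of $Z$ assign the pair $(f(R),f(A\cup R))$. There are at most $2^{4b}$ possible pairs and at least $2^{4b+1}$ such subsets. So with probability at least $1/2$, a uniformly random $R$ shares its pair with some $R'\ne R$.

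All these cuts are unions of parts of one partition with at most $k+2$ parts. We can therefore find all ties with $R$ and all ties with $A\cup R$ using $b^{O(1)}$ comparisons. We repeat until a suitable $R'$ is found. By (1),

$$\sum_{v\in R}w(v,A)=\sum_{v\in R'}w(v,A).$$

This expresses one of the numbers $w(v,A)$, $v\in Z$, as a known linear combination of the others.

Initially call all vertices outside $A$ free. While at least $k$ are free, apply this step to $k$ free vertices, and declare the vertex whose number was expressed no longer free. After at most $n$ steps, all entries of $L\mathbf 1_A$ outside $A$ are known linear combinations of fewer than $k$ of them. By (2), the entries inside $A$ are handled by exchanging $A$ and $V\setminus A$. □

Lemma 1 introduces new unknowns for every product. This is not enough for Algorithm 1: the accuracy that we need depends on the number of unknowns, and higher accuracy takes more products. The symmetry of $L$ breaks this circle.

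**THEOREM 3.** *With $\tilde O(n)$ expected comparisons, Setup computes a vector space $\Theta$ of dimension at most $D=O(b^2)$ and a set $\Theta_0\subseteq\Theta$ of size $2^{O(b^3)}$. The set $\Theta_0$ contains a point $\theta^*$ with the following property. Let $z\in\{-1,0,1\}^V$ be chosen independently of Setup. Then $\tilde O(n)$ further expected comparisons yield a linear map $\Psi_z:\Theta\to\mathbb R^V$ such that*

$$\Pr[\Psi_z(\theta^*)=Lz]\ge1-2^{-2b}.$$

*The probability includes the random choices of Setup.*

PROOF. Setup draws $q=16k$ independent uniform subsets $T_1,\dots,T_q$ of $V$ and applies Lemma 1 to them. Put

$$\Theta=U_{T_1}\times\dots\times U_{T_q},\qquad\theta^*=(L\mathbf 1_{T_1},\dots,L\mathbf 1_{T_q}),\qquad D=2kq.$$

Some set of at most $D$ coordinates determines the points of $\Theta$. The coordinates of $\theta^*$ are integers of absolute value at most $nB$. This gives a list $\Theta_0\ni\theta^*$ of at most $(2nB+1)^D$ points.

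First let $z=\mathbf 1_A$. Compute $U_A$ with fresh random choices, and consider

$$\rho:U_A\to\mathbb R^q,\qquad\rho(x)=(\langle x,\mathbf 1_{T_i}\rangle)_{i\le q}.$$

The sets $T_i$ are independent of $U_A$. A fixed nonzero vector is orthogonal to $\mathbf 1_{T_i}$ with probability at most $1/2$. So, when the $T_i$ are revealed one at a time, each reduces the dimension of a nonzero kernel with probability at least $1/2$. By Hoeffding's inequality, $\rho$ fails to be injective with probability at most

$$\Pr[\mathrm{Bin}(16k,1/2)<2k]\le e^{-4k}.$$

In that case put $\Psi_z=0$. Otherwise let $\sigma$ be a linear left inverse of $\rho$, and define

$$\Psi_z(\theta_1,\dots,\theta_q)=\sigma\big((\langle\mathbf 1_A,\theta_i\rangle)_{i\le q}\big).$$

Since $\langle\mathbf 1_A,L\mathbf 1_{T_i}\rangle=\langle L\mathbf 1_A,\mathbf 1_{T_i}\rangle$, we get $\Psi_z(\theta^*)=\sigma(\rho(L\mathbf 1_A))=L\mathbf 1_A$. A general $z$ is the difference of two indicator vectors. □

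We call a product *correct* if $\Psi_z(\theta^*)=Lz$. Algorithm 1 requests $b^{O(1)}$ products, for vectors generated independently of Setup. Hence all of them are correct with probability at least $1-2^{-b}$.

Products are used in the following form. Let $\Pi$ be an $s\times n$ matrix with entries $\pm1/\sqrt s$ and columns $\pi_v$, and let $A\subseteq V$. The *sketch* of a cut $S$ is

$$y=\Pi\,(L\mathbf 1_S)_A .$$

Its $r$-th entry is $\langle Lz_r,\mathbf 1_S\rangle/\sqrt s$, where $z_r$ is the $r$-th row of $\sqrt s\,\Pi$ restricted to $A$. Thus $s$ products give, for all cuts $S$ at once, a linear map $\theta\mapsto y(\theta)$. If the products are correct, then $y(\theta^*)$ is the sketch of $S$.

### 3.2 A Short List of Candidates

For each $\theta\in\Theta_0$ we merge clusters in Borůvka rounds, using only sketches. This follows the graph sketching method of [2], with a simple form of $\ell_1$-sampling [12]. Matrix-vector products were used for connectivity in [3].

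**LEMMA 2.** *With $b^{O(1)}$ products, Candidates computes a family of $2^{O(b^5)}$ cuts. The probability that the products are correct and the family contains no minimum cut is at most $1/50$.*

PROOF. Put $J=b+1$, $R=100J^2$ and $\gamma=1/(200J)$. For each of $b$ rounds and each level $j\in\{1,\dots,J\}$, draw $R$ independent pairs $(A,\Pi)$. The set $A$ contains each vertex independently with probability $2^{-j}$. The matrix $\Pi$ has independent random signs and $s=O(b/\gamma^2)$ rows. By the Johnson–Lindenstrauss bound for sign matrices [1], a fixed vector $u$ satisfies

$$|\langle\pi_v,\Pi u\rangle-u_v|\le\gamma\|u\|\ \text{ for all }v,\qquad\|u\|/2\le\|\Pi u\|\le2\|u\|\tag{3}$$

with probability at least $1-2^{-5b}$. We request the products for all these sketches.

For each $\theta\in\Theta_0$ we run the following process, starting from singleton clusters. In a round, each cluster $X$ inspects its sketches $y=y(\theta)$ for that round and puts $e_v=-\langle\pi_v,y\rangle$. A vertex $v\in A\setminus X$ is *clear* in a sketch if $y\neq0$ and $e_v\ge4\gamma\|y\|$. The cluster chooses a sketch and a clear vertex $v$ maximizing $2^je_v$, and creates a *link* from its first vertex to $v$. Linked clusters are then merged.

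If some cluster has no clear vertex, the process stops and adds its current clusters to the family. Otherwise a single cluster remains after at most $b$ rounds, and at most $2n$ links connect $V$. The process then adds all cuts crossed by at most $t=1200Rb(b+1)$ links. A cut is determined, up to complement, by the links that cross it. Since $t=O(b^4)$, the family has size $2^{O(b^5)}$.

It remains to analyze the process on the true sketches. The clusters of a round are independent of the sketches of that round. So, except with probability $2^{-b}$, (3) holds for all vectors $u=x_A$ that occur. Here $x=L\mathbf 1_X$ for a cluster $X$, and we write $d=f(X)$. For a clear vertex, (3) gives $|e_v-w(v,X)|\le2\gamma\|y\|\le e_v/2$, and hence

$$e_v/2\le w(v,X)\le3e_v/2.\tag{4}$$

Suppose $d>0$. The vertices $v\notin X$ with $w(v,X)>2^{-J}d$ carry weight at least $d/2$. Hence, for some $j\le J$, at least $2^j/(4J)$ vertices satisfy

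$$2^{-j}d<w(v,X)\le2^{1-j}d.$$

A set $A$ of level $j$ contains one of them with probability at least $1-e^{-1/(4J)}\ge1/(5J)$. By Markov's inequality, $\|x_A\|_1>20J\,2^{-j}d$ has probability at most $1/(10J)$. Thus, with probability at least $1/(10J)$, the set $A$ contains such a vertex $v$ with $w(v,X)\ge10\gamma\|x_A\|$. By (3) this vertex is clear, and by (4) it has $2^je_v\ge2d/3$.

As there are $R$ repetitions, this happens for all clusters with $d>0$ in all rounds, except with probability $2^{-b}$. Consequently the process stops early only if some cluster has fitness zero, and that cluster is a minimum cut. Moreover, by (4), the vertex chosen by a cluster satisfies

$$2^jw(v,X)\ge d/3.\tag{5}$$

For a fixed $v\notin X$, the probability that $v$ lies in some set $A$ of the round whose level satisfies (5) is at most

$$R\sum_{j:\ 2^{-j}\le3w(v,X)/d}2^{-j}\le6R\,w(v,X)/d.$$

Fix a minimum cut $S^*$. Call a cluster *pure* if it lies on one side of $S^*$, and let $w^*(X)$ be its weight to the other side. In any round, the pure clusters with positive fitness satisfy $\sum_Xw^*(X)/f(X)\le2$. Indeed, $f(X)\ge\lambda$ and $\sum_Xw^*(X)\le2\lambda$, and the sum is zero if $\lambda=0$.

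Thus, outside the two exceptional events, pure clusters create at most $12Rb$ crossing links in expectation. They create more than $1200Rb$ with probability at most $1/100$.

By induction over the rounds, every impure cluster contains a crossing link that was created by a pure cluster. Each round therefore has at most $1200Rb$ impure clusters, and each of them creates one link. In total at most $t$ links cross $S^*$. □

### 3.3 Linear Estimates of All Cuts

Definition 1 needs estimates that are linear in $\theta$. The usual decoders for sketches are not linear, because they select large coordinates. We make this selection once for a whole subspace, and combine it with the recursive subsampling of Braverman and Ostrovsky [5].

**LEMMA 3.** *Let $b^{-O(1)}\le\delta<1$. With $b^{O(1)}$ products, Estimate computes linear functions $\varphi_S:\Theta\to\mathbb R$ for all cuts $S$. If the products are correct, then $|\varphi_S(\theta^*)|\le2^{5b}$ for all $S$. For each fixed $S$, and conditional on everything before the call, the probability that the products are correct and*

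$$|\varphi_S(\theta^*)-f(S)|>\delta f(S)$$

*is at most $\delta$.*

PROOF. Put $\eta=\delta^4/(200b^2)$ and $\gamma=\eta^2/(4D)$. Fix a matrix $\Pi$ with $s=O(b/\gamma^2)$ rows such that $|\langle\pi_u,\pi_v\rangle|\le\gamma$ for all $u\ne v$. Random signs give such a matrix by Hoeffding's inequality.

Let $A_0=V$. For $j=0,\dots,2b-1$, request the products for $(A_j,\Pi)$, and afterwards form $A_{j+1}$ by keeping each vertex of $A_j$ independently with probability $1/2$. For $v\in A_j$, let $\xi_j(v)=-1$ if $v$ is kept and $\xi_j(v)=1$ otherwise.

Fix $S$ and put $x=L\mathbf 1_S$. With probability at least $1-2^{-b}$ the set $A_{2b}$ is empty. In that case (2) and telescoping give

$$f(S)=\sum_{j=0}^{2b-1}2^j\sum_{v\in S\cap A_j}\xi_j(v)\,x_v.\tag{6}$$

Let $y_j(\theta)$ be the symbolic sketch of $S$ at level $j$. Let $P_j$ be the orthogonal projection onto the image of $y_j$, which has dimension at most $D$. Define

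$$H_j=\{v\in A_j:\|P_j\pi_v\|\ge\eta\},\qquad
\varphi_S(\theta)=\sum_{j=0}^{2b-1}2^j\sum_{v\in S\cap H_j}\xi_j(v)\,\langle\pi_v,y_j(\theta)\rangle.$$

The sets $H_j$ do not depend on $\theta$, so $\varphi_S$ is linear.

We claim that $|H_j|<1/\gamma$. The Gram matrix of any $\lfloor1/\gamma\rfloor$ columns has operator norm at most $2$. Their values $\|P_j\pi_v\|^2$ therefore sum to at most $2D$. Since $\lfloor1/\gamma\rfloor\eta^2>2D$, these columns cannot all belong to $H_j$.

Suppose the products of level $j$ are correct, and write $N_j=\|x_{A_j}\|_1$. Then $\|y_j(\theta^*)\|\le N_j\le2^{2b}$, which gives the bound $2^{5b}$. For $v\in A_j$ we also have

$$|\langle\pi_v,y_j(\theta^*)\rangle-x_v|\le\gamma N_j.$$

For $v\in A_j\setminus H_j$ it follows that $|x_v|\le(\eta+\gamma)N_j\le2\eta N_j$.

At level $j$, the estimate replaces $x_v$ in (6) by $\langle\pi_v,y_j(\theta^*)\rangle$ on $H_j$ and by zero elsewhere. The squared errors sum to at most

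$$|H_j|\gamma^2N_j^2+2\eta N_j^2\le3\eta N_j^2.$$

These errors are fixed before the signs $\xi_j$ are drawn. Their signed sum thus has conditional expected absolute value at most $\sqrt{3\eta}\,N_j$. Finally, $\mathbb E[N_j]=2^{1-j}f(S)$. Counting a level with incorrect products as error zero, the expected total error is at most

$$4b\sqrt{3\eta}\,f(S)\le\delta^2f(S)/2.$$

Markov's inequality and $2^{-b}\le\delta/2$ complete the proof. □

### 3.4 Cuts Respected by a Tree

The first lemma is Karger's tree packing argument [14].

**LEMMA 4.** *Let $\lambda>0$, and let $\mathcal N$ be a nonempty family of cuts of fitness at most $5\lambda/4$. A tree that minimizes the total number of crossings with the cuts of $\mathcal N$ respects at least a quarter of them.*

PROOF. By the theorem of Tutte and Nash-Williams, the graph has a fractional spanning tree packing of value at least $\lambda/2$. A random tree from this packing crosses a cut $S$ at most $2f(S)/\lambda$ times in expectation. The minimizing tree therefore has at most $5/2$ crossings on average over $\mathcal N$. Every cut is crossed at least once, so at most three quarters are crossed three or more times. □

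The next procedure adapts the heavy-path and Monge matrix method of [10, 17]. Where that method uses cut values, we use a tipping point as in [6].

**LEMMA 5.** *TreeSearch finds a best cut respected by a given tree $T$ with $O(n\log^3n)$ comparisons.*

PROOF. The $n-1$ cuts crossed by one tree edge are compared directly. For pairs of edges we recurse on subtrees. A subtree with $t\ge2$ edges splits at a centroid $c$ into two edge-disjoint subtrees $T_1,T_2$, each with at most $3t/4$ edges. It suffices to handle the pairs $e\in T_1$, $e'\in T_2$ with $O(t\log^2n)$ comparisons.

Root $T$ at $c$, and let $X_e$ be the set of vertices below $e$. The cut belonging to $e,e'$ is the disjoint union $X_e\cup X_{e'}$. We need it only if it is strictly better than both $X_e$ and $X_{e'}$. By (1), this means

$$w(X_e,X_{e'})>\tfrac12\max\{f(X_e),f(X_{e'})\}.\tag{7}$$

List $V\setminus X_e$ in preorder, with prefixes $W_1,W_2,\dots$. Let $p(e)$ be the last vertex of the first prefix with $w(X_e,W_i)\ge f(X_e)/2$. This condition holds for the full list. For a proper prefix it is equivalent to $f(X_e\cup W_i)\le f(W_i)$, so binary search finds $p(e)$. As $X_{e'}$ is an interval of the list, (7) implies $p(e)\in X_{e'}$. Symmetrically, $p(e')\in X_e$.

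Decompose $T_1$ and $T_2$ into heavy paths, so that a path from $c$ meets $O(\log n)$ of them. Register $e\in T_1$ with every heavy path of $T_2$ that has an edge above $p(e)$, and register the edges of $T_2$ symmetrically. For heavy paths $Q_1\subseteq T_1$ and $Q_2\subseteq T_2$, form the matrix of values $f(X_e\cup X_{e'})$. Its rows are the edges of $Q_1$ registered with $Q_2$, and its columns are the edges of $Q_2$ registered with $Q_1$. Every pair satisfying (7) occurs in one of these matrices. Together they have $O(t\log n)$ rows and columns.

Rows and columns correspond to chains of sets. For $X\subset X'$ and $Y\subset Y'$ in these chains, (1) gives

$$f(X\cup Y)+f(X'\cup Y')-f(X\cup Y')-f(X'\cup Y)=-2w(X'\setminus X,Y'\setminus Y)\le0.$$

Hence the position of the leftmost row minimum is monotone in the row. We scan the middle row and recurse on the two remaining blocks. This finds the minimum with $O(\log n)$ comparisons per row and column. □

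### 3.5 Analysis of the Main Loop

A sampling step is a version of the inference method of [13, 6] that tolerates errors in the estimates. We show that it makes progress and that it is safe.

**PROPOSITION 1.** *For any functions $\varphi_S$, a sampling step removes at least half of $\mathcal F$ in expectation.*

PROOF. Draw $m+1$ cuts, sort them, and define $\Delta_i$ and $M_i$ as in Definition 1. Then

$$\det M_{i+1}=(1+\Delta_i^{\mathsf T}M_i^{-1}\Delta_i)\det M_i.$$

We have $M_1=\tau^2I$ and $\|\Delta_i\|^2\le4D$. So the number of indices with $\Delta_i^{\mathsf T}M_i^{-1}\Delta_i>1/4$ is at most

$$D\log_{5/4}(1+4Dm/\tau^2)=O(b^3)\le m/4.$$

For every other index $i$, the cut in position $i+1$ is dominated by the list of the remaining $m$ cuts, because that list has the same first $i$ members. By symmetry, a uniform cut is dominated by $m$ independent uniform cuts with probability at least $3m/(4(m+1))\ge1/2$. □

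**PROPOSITION 2.** *Suppose that the products of a sampling step are correct, and that $S,S_1,\dots,S_m$ are estimated with relative error at most $\delta$. If $f(S_1)\ge1$ and $S$ is dominated, then $f(S)>\frac56f(S_1)$.*

PROOF. Let $i$ be an index as in Definition 1. We have $M_i=NN^{\mathsf T}$ for $N=(\Delta_1,\dots,\Delta_{i-1},\tau I)$. The vector $(c,u)=N^{\mathsf T}M_i^{-1}(a_S-a_{S_i})$ has norm at most $1/2$, and

$$a_S=a_{S_i}+\sum_{j<i}c_j\Delta_j+\tau u.$$

Let $\vartheta$ list the values of the basis functions at $\theta^*$, so that $\varphi_S(\theta^*)=\langle a_S,\vartheta\rangle$. Lemma 3 gives $\tau\|\vartheta\|\le2^{-2b}\sqrt D\le\delta$. Write $f_j=f(S_j)$. Since $|c_j|\le1/2$ and $f_1\le\dots\le f_i$,

$$\begin{aligned}
(1+\delta)f(S)\ge\varphi_S(\theta^*)
&\ge(1-\delta)f_i-\tfrac12\sum_{j<i}(f_{j+1}-f_j+2\delta f_i)-\delta\\
&=(\tfrac12-i\delta)f_i+\tfrac12f_1-\delta\\
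&\ge(1-(m+1)\delta)f_1.
\end{aligned}$$

The claim follows from $m\delta\le1/1000$. □

PROOF OF THEOREM 1. We first count the comparisons of Algorithm 1. By Lemma 2, $\Lambda=O(b^5)$, so $1/\delta=b^{O(1)}$. There are at most $\Lambda$ sampling steps. Each tree step removes a $\delta$-fraction of $\mathcal F$, so there are $O(\Lambda/\delta)$ tree steps. By Theorem 3 and Lemmas 2, 3 and 5, the expected number of comparisons is $\tilde O(n)$.

We say that a failure occurs in any of the following cases.

1. Some product is incorrect.
2. The initial family contains no minimum cut.
3. The loop ends with $\mathcal F\neq\emptyset$.
4. In a sampling step, the relative error exceeds $\delta$ for one of the samples or for a fixed minimum cut $S^*$ of the initial family.
5. We have $\lambda>0$, and a sampling step draws a cut of fitness at most $6\lambda/5$.

Cases 1 and 2 together have probability at most $2^{-b}+1/50$. By Proposition 1, the expected size of $\mathcal F$ after $\Lambda$ sampling steps is at most $2^{-10}$, which bounds case 3. By Lemma 3, case 4 adds at most $\Lambda(m+1)\delta$.

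A sampling step takes place only if no tree respects a $\delta$-fraction of $\mathcal F$. If $\lambda>0$, Lemma 4 then shows that at most a $4\delta$-fraction of $\mathcal F$ has fitness at most $6\lambda/5$. So case 5 has probability at most $4\Lambda m\delta$. The total failure probability is below $1/20$.

Without a failure, $S^*$ is removed in some step. If this is a tree step, TreeSearch returns a minimum cut. Suppose it is a sampling step. If $f(S_1)=0$, then $S_1$ is a minimum cut. Otherwise $f(S_1)\ge1$ and $\lambda\le\frac56f(S_1)$, so Proposition 2 shows that $S^*$ is not dominated, a contradiction. Thus the returned cut is optimal.

Finally, stop a run when it exceeds twenty times the bound on its expected number of comparisons. It still succeeds with probability at least $9/10$. The best result of $b$ independent runs is optimal with probability at least $1-1/n$. □

Line 4 appears to require a search over all trees. This can be avoided.

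**PROPOSITION 3.** *The guarantees of Theorem 1 can be achieved in computation time $2^{\log^{O(1)}(nB)}$.*

PROOF. Before the loop, call Estimate$(1/100)$ independently $O(\Lambda)$ times, and let $g_S(\theta)$ be the median estimate. Apart from incorrect products, the probability that $g_S(\theta^*)$ has relative error above $1/100$ for some $S\in\mathcal F$ is at most $1/100$.

In line 4, consider the families $\{S\in\mathcal F:g_S(\theta)\le t\}$ for all $\theta\in\Theta_0$ and all thresholds $t$. For each family, try only one tree with the fewest total crossings, which is a minimum spanning tree. For $\lambda>0$, the choice $\theta=\theta^*$ and $t=1.212\lambda$ includes all candidates of fitness at most $6\lambda/5$ and none above $5\lambda/4$. By Lemma 4, the bound for case 5 remains valid.

The decision trees of Theorem 2 have depth $b^{O(1)}$ and $2^{O(b)}$ possible queries in our application. They can be found by exhaustive search, with linear programs testing which answers are consistent. All remaining operations are rational linear algebra or enumerations of $\Theta_0$, $\mathcal F$ and $D$-tuples from $\mathcal F$. □

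### 3.6 Consequences for ACO

In the construction procedure of [16], an ant chooses $n-2$ edges one after another without closing a cycle. Each choice is proportional to $(\text{pheromone})^\alpha\cdot(\text{weight})^\beta$. The two components of the resulting forest define the cut. For $\beta=0$ we let the ant work on the complete graph on $V$, so it knows nothing about the input.

**COROLLARY 1.** *Let $\alpha=1$ and $\beta=0$, and let the weights lie in $\{0,\dots,B\}$. There is a pheromone rule with two values $h$ and $\ell$ that depends only on the solutions constructed so far and on comparisons between them. With probability at least $1-2/n$, it constructs a minimum cut within $n\log^{O(1)}(nB)$ iterations.*

PROOF. Let $h=2n^3\ell$. Whenever the algorithm of Theorem 1 compares or returns a cut $S$, put pheromone $h$ on a forest with components $S$ and $V\setminus S$, and $\ell$ on all other edges. An ant leaves this forest with probability at most $n^3\ell/h=1/2$. Repeat until it does not. A Chernoff bound limits the total number of repetitions. □

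Unlike the algorithm of [16], this rule keeps information about many earlier solutions, and not only about the best one.

## 4. LOWER BOUNDS

### 4.1 Lower Bounds for Comparisons

A counting argument shows that Theorem 1 is optimal up to polylogarithmic factors.

**THEOREM 4.** *For every $B\ge1$, finding a minimum cut with probability at least $2/3$ requires $\Omega(n)$ comparisons. If the full ranking of all evaluated cuts is revealed, it requires $\Omega(n/\log n)$ evaluations.*

PROOF. Choose a bipartition of $V$ into two nonempty sets uniformly at random, and put a clique of unit weights on each side. This bipartition is the unique minimum cut, and there are $2^{n-1}-1$ possibilities. Once its random choices are fixed, an algorithm with $t$ comparisons has at most $3^t$ possible outputs. With $t$ ranked evaluations it has at most $(2t)^t$. □

For $B=n^{O(1)}$, the ranking-based black-box complexity of the problem is therefore $\tilde\Theta(n)$.

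### 4.2 Lower Bounds with Heuristic Information

We now let the ants work on the edges of the input graph and use the weights as heuristic information, as in [16].

**THEOREM 5.** *Let $\beta\ge0$ be constant. On graphs with integer weights at most $n^3$, the worst-case expected number of iterations until a minimum cut is constructed is*

- *$\Omega(n^2)$ if $\alpha=0$;*
- *$\Omega(n)$ for every pheromone rule that depends only on the edge set, the earlier solutions and their ranking.*

PROOF. Put $B=n^3$ and $r=(1-1/B)^\beta$. If all weights are $B$ or $B-1$, each choice of an ant has between $r$ and $1/r$ times its probability under equal weights.

For the first claim, take a cycle in which exactly two edges have weight $B-1$. An ant succeeds only by omitting these two edges. This has probability at most $r^{-n}/\binom n2=O(n^{-2})$.

For the second claim, take a star in which one uniformly random edge has weight $B-1$. All constructed cuts tie until that edge is omitted. Up to that time, the first $t\le n$ iterations can be coupled with a run on equal weights, except with probability $n^2(1-r)=O(1/n)$. The run on equal weights is independent of the light edge. Hence the probability of success within $t$ iterations is at most $t/(n-1)+O(1/n)$. □

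## 5. CONCLUSIONS

For polynomially bounded integer weights, near-linearly many fitness comparisons are necessary and sufficient to find a minimum cut. The exponential lower bounds of [16] for $\beta=0$ are thus caused by the pheromone update, and not by a lack of information. With a different update, the same construction procedure needs almost a factor $n$ fewer iterations than independent random contraction.

The exponent of the logarithm is large, and the update is far from a practical ACO rule. It remains open whether a near-linear number of comparisons can be combined with polynomial computation time, and whether it suffices for arbitrary real weights.
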